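\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\setlist{leftmargin=2em,nosep}

\newcommand{\wtE}{\widetilde{\mathbb{E}}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Pack}{\mathsf{Pack}}
\newcommand{\Cover}{\mathsf{Cover}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\wid}{\operatorname{width}}

\title{Multiple Cliques Beyond Logarithmic Degree:\\
Nearly Linear SoS Lower Bounds for Packing and Coloring $G(n,1/2)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Sum-of-Squares (SoS) hierarchy computes the clique number of $G\sim G(n,1/2)$ exactly at degree $O(\log n)$. We ask whether the same holds for the relaxation for $t$ \emph{disjoint} cliques studied by Mosievskiy and Reyzin. It does not: the degree required is $n/\mathrm{polylog}(n)$.

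Our main result is a transition governed by the expected number $\mu_k$ of $k$-cliques. If $\mu_k\le n^{1-\varepsilon}$, degree $O(\log n)$ refutes every false claim that $G$ has $t$ disjoint $k$-cliques. If $\mu_k\ge n\,\mathrm{polylog}(n)$, degree $n/\mathrm{polylog}(n)$ cannot refute the existence of $(1-o(1))n/k$ disjoint $k$-cliques, even with exact size constraints. This gives a constant-factor integrality gap for all large $n$, and a gap of $\Omega(\log n/\log\log n)$ for infinitely many $n$.

As a complementary result, we show that certifying the chromatic number of $G(n,1/2)$ to within $0.46\,n/\log_2^2 n$ requires SoS degree $n/\mathrm{polylog}(n)$ and size $\exp(n/\mathrm{polylog}(n))$. Earlier SoS lower bounds for both problems stop at degree $O(\log n)$.
\end{abstract}

\section{Introduction}

Clique problems on $G(n,1/2)$ are a standard source of average-case hardness, but the hardness is mild. The largest clique has about $2\log n$ vertices, so all cliques can be listed in quasi-polynomial time. For the same reason the Sum-of-Squares (SoS) relaxation for maximum clique is exact at degree $4\log n$, and the lower bounds of~\cite{MPW,BHKKMP} cannot be continued past logarithmic degree.

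Mosievskiy and Reyzin~\cite{MR} study a relaxation with $t$ labeled cliques that are coupled by disjointness constraints. Their integrality gap, which concerns $t$ cliques of size $k$ with $kt\le n^{1/2-c\sqrt{d/\log n}}$, also stops at degree $d=O(\log n)$. Here the reason for stopping is less clear. At that degree SoS knows every clique of the graph, but it must still decide which cliques fit together. We therefore ask: \emph{at what degree does the relaxation for $t$ disjoint cliques become exact?} Degree $2n$ always suffices (Remark~\ref{rem:limits}). We show that this trivial bound is tight up to polylogarithmic factors, in two forms:
\begin{itemize}
\item \textbf{Packing.} Once a typical vertex lies in polylogarithmically many $k$-cliques, SoS of nearly linear degree cannot refute an almost perfect packing by $k$-cliques.
\item \textbf{Coloring.} Under the same hypothesis, it cannot refute a partition of all vertices into $(1+o(1))n/k$ cliques. Consequently it cannot certify the chromatic number of $G(n,1/2)$.
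\end{itemize}
Logarithms are to base $2$, and $\mu_k=\binom nk2^{-\binom k2}$ is the expected number of $k$-cliques.

\subsection{Main result (packing): disjoint \texorpdfstring{$k$}{k}-cliques in \texorpdfstring{$G(n,1/2)$}{G(n,1/2)}}

Theorems~\ref{thm:pack} and~\ref{thm:transition} say the following. When $\mu_k\le n^{1-\varepsilon}$, SoS of degree $O(\varepsilon^{-1}\log n)$ determines the maximum number of disjoint $k$-cliques exactly. When $\mu_k\ge n\log^Bn$ for a suitable constant $B$, any refutation of the existence of $(1-o(1))n/k$ disjoint $k$-cliques has degree at least $n/\log^Bn$ and size at least $\exp(n/\log^{3B}n)$.

For $k\ge\log n$, such a packing does not exist as long as $\mu_k\le n^{3.88}$. Thus for every large $n$ there are at least two clique sizes at which SoS is wrong by a constant factor. At the largest of them, disjoint $k$-cliques cover at most $60\%$ of the vertices. For infinitely many $n$ they cover only an $O(\log\log n/\log n)$ fraction.

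The gaps in~\cite{BHKKMP,MR} are polynomially large, but they vanish at logarithmic degree. Ours are smaller and persist through almost the whole hierarchy. The closest result at such degrees that we know is due to Austrin and Risse~\cite{AR}, who prove an $\Omega(n/\log n)$ degree bound for refuting a perfect matching in a sparse random regular graph of odd order. Their obstruction is parity. Ours is a shortage of disjoint cliques by a constant factor.

\subsection{Complementary result (coloring): the chromatic number of \texorpdfstring{$G(n,1/2)$}{G(n,1/2)}}

A partition of $G$ into cliques is a coloring of the complement $\overline G$, which is again distributed as $G(n,1/2)$. Its chromatic number is $n/(2\log n-2\log\log n-2+o(1))$ with high probability~\cite{PS,Heckel}. Theorem~\ref{thm:color} shows that SoS of degree $n/\mathrm{polylog}(n)$ cannot refute colorings whose classes are larger on average by $1.88$ vertices. Such a coloring would save $\Omega(n/\log^2n)$ colors. Theorem~\ref{thm:stall} adds that, for almost all $n$, the hierarchy makes essentially no progress between degrees $4\log n$ and $n/\mathrm{polylog}(n)$. It also determines the value of the relaxation of~\cite{MR} throughout that range, up to an additive $n/\mathrm{polylog}(n)$.

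The closest earlier work is by Kothari and Manohar~\cite{KM}. They show that degree $O(\varepsilon^2\log n)$ cannot refute $n^{1/2+\varepsilon}$-colorability, in a formulation that lets a vertex take several colors; see also Potechin and Xu~\cite{PX} and, for low-degree polynomials,~\cite{KVWX}. Kothari and Manohar also show that degree $O(\log n)$ certifies the right order of magnitude, and they describe the hierarchy as converging at that degree. Our result shows that this convergence is only approximate. Exponential lower bounds for coloring $G(n,1/2)$ were known for a class of branch-and-bound algorithms~\cite{McD}. For sparse random graphs they are known for resolution~\cite{BCMM} and polynomial calculus~\cite{CdRNPR}.

\section{A Nearly Linear Sum-of-Squares Lower Bound for Disjoint Cliques}\label{sec:pack}

We select a sparse family of actual cliques of $G$ and write linear equations over a finite field, any solution of which would pick out a packing. We then show that SoS cannot refute the equations. The passage from expanding linear equations to pseudoexpectations is due to Grigoriev~\cite{Gri} and Schoenebeck~\cite{Sch}. Its use with pairwise independent linear constraints and local reductions follows Tulsiani~\cite{Tul}; see~\cite{KMOW} for general pairwise independent predicates. Our contribution is an encoding of packings and colorings that can be realized inside $G(n,1/2)$.

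The requirement that exactly one clique through a vertex be chosen is incompatible with pairwise independence, but only barely. The $q+1$ pairwise non-proportional linear forms on $\F_q^2$ take pairwise independent values at a uniform point $z$, and exactly one of them vanishes unless $z=0$. We attach such a point to every vertex and choose the cliques whose forms vanish. A second family of equations guarantees that the exceptional case $z=0$ spoils only a small fraction of the chosen cliques.

\subsection{Disjoint cliques and SoS preliminaries}

\subsubsection{Model}

Let $G\sim G(n,1/2)$ have vertex set $[n]$. We write $Z_k(G)$ for its number of $k$-cliques and $\nu_k(G)$ for the maximum number of vertex-disjoint $k$-cliques. The empty set counts as a clique. The sequence $\mu_k$ is unimodal, and Stirling's formula gives
\begin{equation}\label{eq:mu}
\mu_k=n^{\alpha-k+o(1)}\quad\text{for }k=\alpha+O(1),\qquad
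\alpha:=2\log n-2\log\log n+2\log e-1 .
\end{equation}
In particular, the clique number satisfies $\omega(G)\le2\log n$ with high probability (w.h.p.).

\subsubsection{Constraints and the SoS refutation programs}

The Boolean variable $x_{v,j}$ indicates that vertex $v\in[n]$ has label $j\in[t]$. As in~\cite{MR}, the basic constraints are
\begin{equation}\label{eq:basic}
x_{u,j}x_{v,j}=0\quad(u\ne v,\ \{u,v\}\notin E(G)),\qquad x_{v,j}x_{v,j'}=0\quad(j\ne j').
\end{equation}
The system $\Pack(G,k,t)$ adds $\sum_vx_{v,j}=k$ for every $j$. The system $\Cover(G,t)$ instead adds $\sum_jx_{v,j}=1$ for every $v$. They are satisfiable exactly when $t\le\nu_k(G)$ and $t\ge\chi(\overline G)$, respectively.

\begin{definition}[pseudoexpectation]
Identify each polynomial with its multilinear reduction. A \emph{degree-$d$ pseudoexpectation} for a system is a linear functional $\wtE$ on polynomials of degree at most $d$ such that $\wtE[1]=1$, $\wtE[r^2]\ge0$ whenever $\deg r\le d/2$, and $\wtE[pr]=0$ whenever $p=0$ is a constraint and $\deg p+\deg r\le d$.
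\end{definition}

The relaxation of~\cite{MR} has value $\OPT_d(G,t):=\max\wtE[\sum_{v,j}x_{v,j}]$, taken over degree-$d$ pseudoexpectations for~\eqref{eq:basic}. The true optimum $\OPT(G,t)$ is the largest total size of $t$ disjoint cliques.

An \emph{SoS refutation} of $\{p_j=0\}$ is an identity $-1=\sum_ir_i^2+\sum_jr'_jp_j$ modulo the Boolean axioms. Its \emph{size} is the number of monomials in the $r_i$ and $r'_j$, where monomials may contain negated variables. A degree-$d$ pseudoexpectation rules out refutations of degree at most $d$. We use the size--degree trade-off of Atserias and Hakoniemi.

\begin{lemma}[{\cite[Corollary~1]{AH}}]\label{lem:AH}
Suppose a system of equations of degree at most $2$ in $n'$ Boolean variables has no SoS refutation of degree at most $d$, where $d\ge6$. Then every SoS refutation of it has size at least $\exp\bigl((d-6)^2/(32(n'+1))\bigr)$.
\end{lemma}

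\subsection{Construction of the pseudoexpectation via linear equations}

In this subsection and the next, $G$ is an arbitrary graph and $q$ is an odd prime.

\subsubsection{Clique systems}

\begin{definition}[clique system]
A \emph{$(q,k)$-system} in $G$ is a finite set of \emph{candidates}, partitioned into a set $\cG$ of possibly empty \emph{groups}. Each candidate $c$ has an ordered clique $C_c$ of at most $k$ vertices and a \emph{location} $(a_c,b_c)\in\F_q^2$. Candidates in the same group have distinct locations, and each vertex lies in $C_c$ for at most $q+1$ candidates $c$.
\end{definition}

\begin{definition}[sparsity]\label{def:sparse}
The \emph{nodes} are the vertices and the groups. Each pair $(v,c)$ with $v\in C_c$ is a \emph{link}, joining $v$ to the group of $c$. The system is \emph{$s$-sparse} if, for every $m\le s$, any $m$ links touch at least $23m/24$ nodes.
\end{definition}

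Sparsity makes sense for any family of cliques divided into groups, and it is preserved when links are deleted.

\subsubsection{The equations}

Each vertex $v$ has an unknown $z_v\in\F_q^2$. Each group $g$ has an unknown $y_g\in\F_q$ and $k$ unknown affine functions $f_{g,1},\dots,f_{g,k}:\F_q^2\to\F_q$, each given by three coefficients. For every link $(v,c)$, fix a basis $P_{v,c},P'_{v,c}$ of the linear forms on $\F_q^2$, so that for each $v$ the forms $P_{v,c}$ are pairwise non-proportional. This is possible because $v$ has at most $q+1$ links.

If $c$ belongs to group $g$ and $v$ is the $i$th vertex of $C_c$, the link $(v,c)$ carries the two equations
\begin{equation}\label{eq:lin}
P_{v,c}(z_v)-y_g=-a_c,\qquad P'_{v,c}(z_v)-f_{g,i}(a_c,b_c)=b_c^2 .
\end{equation}
Both are linear in the unknowns. A \emph{combination} $\lambda$ assigns coefficients $(\lambda_{v,c},\lambda'_{v,c})\in\F_q^2$ to the two equations of each link, and yields an equation $\ell_\lambda=\kappa_\lambda$. Let $|\lambda|$ be the number of links with a nonzero pair of coefficients. The \emph{width} of a linear form is the number of nodes whose unknowns occur in it.

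\subsection{Key lemmas: expansion, positivity, constraints}

\subsubsection{Expansion}

\begin{lemma}\label{lem:expand}
In an $s$-sparse $(q,k)$-system, every combination with $|\lambda|\le s$ satisfies $|\lambda|\le16\wid(\ell_\lambda)$.
\end{lemma}

\begin{proof}
Consider the multigraph formed by the $m=|\lambda|$ links with nonzero coefficients. Let $u$ be its number of nodes and let $w=\wid(\ell_\lambda)$. Call one of its nodes \emph{balanced} if the unknowns of that node cancel in $\ell_\lambda$. Exactly $w$ nodes are unbalanced. At either end of a link, the two forms appearing in~\eqref{eq:lin} are linearly independent, so a balanced node has degree at least $2$. Call a node \emph{thin} if it is balanced and has degree $2$, and \emph{thick} otherwise.

At a thin group $g$, both links have $\lambda'=0$. Indeed, two links that involve the same $f_{g,i}$ come from different candidates, and evaluations of an affine function at two distinct points are linearly independent. At a thin vertex, some link has $\lambda'\ne0$, since otherwise two of the forms $P_{v,c}$ would be proportional. Hence every thin vertex has a link to a thick group.

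Let $\sigma$ be the sum of the degrees of the thick nodes. Counting links by their vertex ends gives
\[
m\le\sum_{\text{thick vertices }v}\deg v+2\sum_{\text{thick groups }g}\deg g\le2\sigma .
\]
A balanced thick node has degree at least $3$, so it satisfies $\deg-2\ge\deg/3$. An unbalanced node satisfies $\deg-2\ge\deg/3-4/3$. By sparsity,
\[
\frac m{12}\ge2(m-u)=\sum_{\text{thick nodes}}(\deg-2)\ge\frac\sigma3-\frac{4w}3\ge\frac m6-\frac{4w}3 .
\]
Thus $m\le16w$.
\end{proof}

\subsubsection{Positivity}

The next lemma is the argument of~\cite{Gri,Sch,Tul}, which we include in the form we need.

\begin{lemma}\label{lem:psd}
Take an $s$-sparse $(q,k)$-system and let $w=\lfloor s/32\rfloor$. Let $\mathcal F_j$ be the span of the real functions that depend on the unknowns of at most $j$ nodes. There is a linear functional $L:\mathcal F_w\to\mathbb R$ such that:
\begin{enumerate}
\item $L[1]=1$, and $L[F^2]\ge0$ for all $F\in\mathcal F_{\lfloor w/2\rfloor}$;
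\item $L[F]=0$ if $F$ depends only on a set $U$ of at most $w$ nodes and vanishes whenever the equations of all links with both ends in $U$ hold.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a form $\ell$ of width at most $w$ \emph{derivable} if $\ell=\ell_\lambda$ for some $\lambda$ with $|\lambda|\le s$. By Lemma~\ref{lem:expand}, such a $\lambda$ has $|\lambda|\le16w\le s/2$. It is unique, because the difference of two choices has size at most $s$ and zero linear part. Put $\kappa(\ell)=\kappa_\lambda$. Adding or subtracting combinations shows:
\begin{quote}
$(*)$ If $\ell,\ell'$ are derivable and $\wid(\ell\pm\ell')\le w$, then $\ell\pm\ell'$ is derivable and $\kappa(\ell\pm\ell')=\kappa(\ell)\pm\kappa(\ell')$.
\end{quote}
Let $\psi(a)=e^{2\pi\mathrm ia/q}$. The characters $\psi(\ell)$ with $\wid(\ell)\le w$ form a basis of the complexification of $\mathcal F_w$. Set $L[\psi(\ell)]=\psi(\kappa(\ell))$ if $\ell$ is derivable, and $L[\psi(\ell)]=0$ otherwise. Then $L[1]=1$. Also $L$ commutes with conjugation, so it is real on $\mathcal F_w$.

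On forms of width at most $w/2$, the relation ``$\ell-\ell'$ is derivable'' is an equivalence relation by $(*)$. Choose a representative $\ell_T$ of each class $T$. For real $F=\sum_\ell\widehat F(\ell)\psi(\ell)\in\mathcal F_{\lfloor w/2\rfloor}$, $(*)$ gives
\[
L[F^2]=\sum_T\Bigl|\sum_{\ell\in T}\widehat F(\ell)\,\psi\bigl(\kappa(\ell-\ell_T)\bigr)\Bigr|^2\ge0 .
\]

For (2), let $\ell_1=\kappa_1$ be an equation of a link inside $U$. By $(*)$, a form $\ell$ supported on $U$ is derivable if and only if $\ell+\ell_1$ is, and then $\kappa(\ell+\ell_1)=\kappa(\ell)+\kappa_1$. Hence $L[F\,\psi(\ell_1-\kappa_1)]=L[F]$ for every function $F$ of $U$. Averaging over the powers of $\psi(\ell_1-\kappa_1)$ gives $L[F\,\mathbf 1\{\ell_1=\kappa_1\}]=L[F]$. Applying this to each equation inside $U$ in turn proves (2).
\end{proof}

\subsubsection{Satisfaction of the constraints}

\begin{definition}[local encoding]
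A \emph{local encoding} of $\Pack(G,k,t)$ or $\Cover(G,t)$ assigns to each variable $x_{v,j}$ a $\{0,1\}$-valued function $X_{v,j}$ of the unknowns, such that:
\begin{enumerate}
\item each $X_{v,j}$ depends on at most two nodes, and at most $nq(q+1)$ of them are not identically zero;
\item for each constraint $p=0$, the function $p(X)$ depends on a set of at most $q+2$ nodes and vanishes whenever the equations inside that set hold.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:transfer}
Suppose $\Pack(G,k,t)$ or $\Cover(G,t)$ has a local encoding over an $s$-sparse $(q,k)$-system, with $s\ge100(q+3)$. Then it has a pseudoexpectation of degree $d=\lfloor s/100\rfloor$, and its SoS refutations have size at least $\exp\bigl((d-6)^2/(64nq^2)\bigr)$.
\end{lemma}

\begin{proof}
Put $\wtE[r]=L[r(X)]$. This respects multilinear reduction because $X$ is Boolean. Since $2d+q+2\le\lfloor s/32\rfloor$, Lemma~\ref{lem:psd}(1) gives normalization and positivity. For a constraint $p=0$ and a monomial $r$ of degree at most $d$, the function $p(X)r(X)$ depends on at most $2d+q+2$ nodes, and Lemma~\ref{lem:psd}(2) gives $\wtE[pr]=0$.

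For the size bound, set $x_{v,j}=0$ whenever $X_{v,j}\equiv0$. This does not increase the size of a refutation, and $\wtE$ remains a pseudoexpectation for the restricted system. At most $nq(q+1)\le2nq^2-1$ variables remain, so Lemma~\ref{lem:AH} applies.
\end{proof}

\begin{lemma}\label{lem:packenc}
Let $q>2k$. Suppose that every group of a $(q,k)$-system has $q^2$ candidates and that $|C_c|=k$ for all $c$. Then $\Pack(G,k,t)$ has a local encoding for every $t\le(q-2k)|\cG|$.
\end{lemma}

\begin{proof}
Call a candidate $c$ of group $g$ \emph{good} if
\[
a_c=y_g\qquad\text{and}\qquad b_c^2+f_{g,i}(a_c,b_c)\ne0\quad\text{for all }i\in[k].
\]
This depends only on the unknowns of $g$. Exactly $q$ candidates of $g$ have $a_c=y_g$, one for each value of $b_c$. Each map $b\mapsto b^2+f_{g,i}(y_g,b)$ is a monic quadratic, so it has at most two roots. Hence, for \emph{every} value of its unknowns, $g$ has at least $q-2k$ good candidates.

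Take as labels any $t$ of the pairs $(g,j)$ with $1\le j\le q-2k$. Let $X_{v,(g,j)}$ indicate that $v$ lies in the clique of the $j$th good candidate of $g$, in some fixed order. It is identically zero unless $g$ is one of the at most $q+1$ groups linked to $v$. The non-edge and size constraints hold identically.

For disjointness, suppose that two distinct labels, from groups $g$ and $g'$ (possibly equal), both contain $v$. They correspond to distinct good candidates $c,c'$ whose cliques contain $v$. If the equations inside $\{v,g,g'\}$ hold, then $P_{v,c}(z_v)=P_{v,c'}(z_v)=0$, so $z_v=0$. The second equation of the link $(v,c)$ now contradicts the goodness of $c$.
\end{proof}

\subsection{Sparse clique systems in \texorpdfstring{$G(n,1/2)$}{G(n,1/2)}}\label{sec:param}

For the rest of the paper fix a constant $A\ge2$, and put
\[
B=300(A+2),\qquad d_*=\lfloor n/\log^Bn\rfloor,\qquad k_*=\max\{k:\mu_k\ge n\log^Bn\}.
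\]
By~\eqref{eq:mu}, we have $\alpha-2-o(1)\le k_*\le\alpha$ and $\mu_{k_*}\le n^{2+o(1)}$.

Let $k\ge2$ satisfy $\mu_k\ge n\log^Bn$, so that $k\le2\log n$. Choose a prime $q\in[\log^{6A+6}n,\,2\log^{6A+6}n]$, and let
\[
\eta=\tfrac14\log^{-A}n,\qquad s=n/(200kq^2)^{24}.
\]
For large $n$,
\begin{equation}\label{eq:param}
3k\le\eta^2q^{1/3},\qquad s\ge100\,d_*,\qquad (d_*-6)^2/(64nq^2)\ge n/\log^{3B}n .
\end{equation}

\begin{lemma}[proof in~\ref{app:sample}]\label{lem:sample}
Let $D\in[q,2q]$, $M\in[q^2,2q^2]$ and $h=\lceil nD/(kM)\rceil$. W.h.p.\ $G$ contains an $s$-sparse family of $k$-cliques, divided into $h$ groups, such that
\[
\sum_v|\deg v-D|\le nq^{2/3},\qquad\sum_g\bigl||g|-M\bigr|\le hq^{4/3}.
\]
Here $\deg v$ counts the cliques of the family that contain $v$, and $|g|$ counts those in group $g$.
\end{lemma}

\subsection{SoS lower bound}

\begin{theorem}[packing lower bound]\label{thm:pack}
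Let $k=k(n)\ge2$ satisfy $\mu_k\ge n\log^Bn$. W.h.p., for every $t\le(1-\log^{-A}n)\,n/k$, the system $\Pack(G,k,t)$ has a pseudoexpectation of degree $d_*$ and no SoS refutation of size less than $\exp(n/\log^{3B}n)$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:sample} with $D=q$ and $M=(1+\eta)q^2$, so that $n\le(1+\eta)hkq$. By deleting at most $nq^{2/3}$ cliques, make every vertex degree at most $q$. A group that now has fewer than $q^2$ cliques falls short of $M$ by at least $\eta q^2$. By~\eqref{eq:param}, the number of such groups is at most
\[
\frac{hq^{4/3}+nq^{2/3}}{\eta q^2}\le\frac{3kh}{\eta q^{1/3}}\le\eta h .
\]
Delete these groups, trim the others to exactly $q^2$ cliques, and assign locations bijectively within each group. The result is an $s$-sparse $(q,k)$-system with
\[
(q-2k)|\cG|\ge(1-\eta)^2qh\ge(1-3\eta)\,n/k .
\]
Lemmas~\ref{lem:packenc} and~\ref{lem:transfer}, together with~\eqref{eq:param}, finish the proof.
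\end{proof}

We now compare this with the true packing number, and with what SoS can do when cliques are scarcer.

\begin{theorem}[transition at $\mu_k\approx n$; proof in~\ref{app:transition}]\label{thm:transition}
Fix $\varepsilon\in(0,1/2)$ and let $\log n\le k\le n$. The following hold w.h.p.
\begin{enumerate}
\item If $\mu_k\le n^{1-\varepsilon}$, there is $d=O(\varepsilon^{-1}\log n)$ such that $\Pack(G,k,t)$ has no degree-$d$ pseudoexpectation for any $t>\nu_k(G)$.
\item If $n\log^Bn\le\mu_k\le n^{1+2\log e-\varepsilon}$, then $\nu_k(G)\le\theta n/k$ for a constant $\theta=\theta(\varepsilon)<1$. For $k=k_*$ one may take $\theta=0.6$.
\item Along an infinite sequence of $n$, we have $\nu_{k_*}(G)=O(\log\log n/\log n)\cdot n/k_*$.
\end{enumerate}
\end{theorem}

In cases (2) and (3), Theorem~\ref{thm:pack} therefore applies to unsatisfiable systems and gives the integrality gaps stated in the introduction. Note that $1+2\log e>3.885$.

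\begin{remark}\label{rem:limits}
The degree bound is optimal up to the power of the logarithm. A solution of~\eqref{eq:basic} has at most $n$ variables equal to $1$, so by Lemma~\ref{lem:true} every pseudoexpectation of degree $2n$ is a true distribution. Our results do not cover the window $n^{1-o(1)}\le\mu_k\le n\log^Bn$, which contains at most one value $k\ge\log n$. They also do not cover perfect packings with exact sizes, where $kt=n$.
\end{remark}

\section{Sum-of-Squares Lower Bound for the Chromatic Number}\label{sec:color}

The same equations encode partitions into cliques. The exceptional case $z_v=0$ is harmless here, since a vertex that lies in several chosen cliques can keep one of them.

\subsection{Encoding a coloring}

\begin{lemma}\label{lem:coverenc}
In a $(q,k)$-system, let $W$ be the set of vertices with at most $q$ links. Then $\Cover(G,t)$ has a local encoding for every $t\ge q|\cG|+|W|$.
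\end{lemma}

\begin{proof}
Give each vertex of $W$ a private label. Use the pairs $(g,b)\in\cG\times\F_q$ as labels for the other vertices, and leave any further labels empty.

For $v\notin W$, the kernels of the $q+1$ forms $P_{v,c}$ are all the lines through the origin of $\F_q^2$. So some candidate $c$ has $P_{v,c}(z_v)=0$. Let $c(v)$ be the first one. Set $X_{v,(g,b)}=1$ if and only if $c(v)$ belongs to $g$ and has location $(y_g,b)$. This depends only on the nodes $v$ and $g$, and it is identically zero unless they are linked.

Disjointness holds identically, since $c(v)$ determines $g$ and $b$. So do the non-edge constraints, since all vertices with label $(g,b)$ lie in the clique of a single candidate. Finally, $\sum_jX_{v,j}$ depends only on $v$ and its at most $q+1$ linked groups. If the equations among these nodes hold, then $y_g=a_{c(v)}$ for the group $g$ of $c(v)$, and the sum equals $1$.
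\end{proof}

\subsection{The true optimum and logarithmic degree}

Let $\gamma=2\log n-2\log\log n-2$. The first lemma is a version of the first-moment bound of~\cite{PS} that allows uncovered vertices. The second records what SoS certifies once it knows all the cliques.

\begin{lemma}[proof in~\ref{app:color}]\label{lem:first}
Fix $\delta>0$. Let $t=(1+o(1))n/(2\log n)$, and let $m$ be an integer with $(\gamma+\delta)t\le m\le n$. Then $\OPT(G,t)<m$ w.h.p.
\end{lemma}

\begin{lemma}[proof in~\ref{app:color}]\label{lem:lp}
For every graph $G$, all $k,t\ge1$ and all $d\ge2\omega(G)$, we have $\OPT_d(G,t)\le kt+Z_{k+1}(G)$.
\end{lemma}

\subsection{Coloring lower bound}

\begin{theorem}[coloring lower bound]\label{thm:color}
Let $t_*=\lceil(1+\log^{-A}n)\,n/k_*\rceil$. W.h.p., for every $t\ge t_*$, the system $\Cover(G,t)$ has a pseudoexpectation of degree $d_*$ and no SoS refutation of size less than $\exp(n/\log^{3B}n)$. In particular $\OPT_{d_*}(G,t_*)=n$. On the other hand, w.h.p.
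\[
\chi(\overline G)\ge t_*+0.46\,\frac n{\log^2n}\qquad\text{and}\qquad\OPT(G,t_*)\le n-0.93\,\frac n{\log n}.
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:sample} with $k=k_*$, $D=(1+\eta)q$ and $M=q^2$. Trim each group to at most $q^2$ cliques. This removes at most $khq^{4/3}\le nq^{2/3}$ links. The set $W$ of vertices that now have at most $q$ links therefore satisfies
\[
|W|\le\frac{2nq^{2/3}}{\eta q}\le\frac{\eta n}k ,
\]
by~\eqref{eq:param}. If a vertex has more than $q+1$ links, remove it from all but $q+1$ of its cliques. After assigning locations we have an $s$-sparse $(q,k)$-system with $qh+|W|\le(1+3\eta)n/k\le t_*$. Lemmas~\ref{lem:coverenc} and~\ref{lem:transfer} give the degree and size bounds. The resulting objective value $n$ is the maximum possible, because disjointness gives $\wtE[1-\sum_jx_{v,j}]=\wtE[(1-\sum_jx_{v,j})^2]\ge0$.

Next, $n/t_*=k_*-o(1)\ge\alpha-2-o(1)\ge\gamma+1.88$, since $\alpha-2-\gamma=2\log e-1>1.885$. Apply Lemma~\ref{lem:first} twice with $\delta=0.01$. Taking $m=n$ and $t=\lfloor n/(\gamma+\delta)\rfloor$ gives
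\[
\chi(\overline G)-t_*\ge\frac n{\gamma+0.01}-\frac n{\gamma+1.88}=\Bigl(\frac{1.87}4+o(1)\Bigr)\frac n{\log^2n}.
\]
Taking $t=t_*$ and $m=\lceil(\gamma+\delta)t_*\rceil$ gives $\OPT(G,t_*)\le n-1.87\,t_*$, where $t_*=(1+o(1))n/(2\log n)$.
\end{proof}

For almost all $n$, this lower bound is matched already at logarithmic degree.

\begin{theorem}[value of the hierarchy]\label{thm:stall}
For $n$ in a set of natural density one, the following holds w.h.p.\ for all $d$ with $4\log n\le d\le d_*$. For every $t$,
\[
\bigl|\OPT_d(G,t)-\min\{k_*t,\,n\}\bigr|\le2n/\log^An ,
\]
and the least $t$ for which $\Cover(G,t)$ has a degree-$d$ pseudoexpectation is $(1\pm2\log^{-A}n)\,n/k_*$.
\end{theorem}

\begin{proof}
Suppose that $\mu_{k_*+1}\le n/\log^{A+1}n$. Then w.h.p.\ $Z_{k_*+1}(G)\le n/\log^An$ and $2\omega(G)\le4\log n$. Lemma~\ref{lem:lp} gives $\OPT_d(G,t)\le k_*t+n/\log^An$, and we saw above that $\OPT_d(G,t)\le n$. The matching lower bound follows from Theorem~\ref{thm:pack} by leaving surplus labels empty. A pseudoexpectation for $\Cover(G,t)$ has objective value $n$, which forces $k_*t\ge n-n/\log^An$. Theorem~\ref{thm:color} gives the other direction.

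It remains to count the exceptional $n$ in an interval $[n_0,2n_0]$. For such $n$, the ratio $\mu_k(n)/n$ lies between $\log^{-A-1}n$ and $\log^Bn$ at $k=k_*+1$. By~\eqref{eq:mu}, only $O(1)$ values of $k$ occur, all of order $\log n_0$. For fixed $k$ and $n'\ge n$ we have $\mu_k(n')/n'\ge(n'/n)^{k-1}\mu_k(n)/n$. So each $k$ accounts for $O(n_0\log\log n_0/\log n_0)=o(n_0)$ values of $n$.
\end{proof}

\begin{remark}
These are unconditional bounds for SoS, and they make no claim about other algorithms. We do not know whether any algorithm running in time $\exp(n^{1-\varepsilon})$ can certify the chromatic number of $G(n,1/2)$ to within $o(n/\log^2n)$.
\end{remark}

\appendix
\section{Technical lemmas for Section~\ref{sec:pack}}

\subsection{Overlapping cliques}

The expected number of ordered pairs of distinct $k$-cliques that share an edge is $\mu_k^2\Delta$, where
\[
\Delta=\sum_{j=2}^{k-1}\Delta_j,\qquad\Delta_j=\frac{\binom kj\binom{n-k}{k-j}}{\binom nk}\,2^{\binom j2}.
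\]
We need the following form of the classical second-moment estimate~\cite{BE}.

\begin{lemma}\label{lem:overlap}
Let $2\le k\le2\log n$. If $\mu_k\ge n$, then $\Delta\le n^{-3/2+o(1)}$. If $\mu_k\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$, then $\mu_k^2\Delta=o(1)$.
\end{lemma}

\begin{proof}
We have $\Delta_j\le(k^2/n)^j2^{\binom j2}$. The logarithm of this bound is convex in $j$. Checking the endpoints shows that it is at most $n^{-2+o(1)}$ for $2\le j\le1.5\log n$. For larger $j$, the inequality $\binom k2-\binom j2\ge j(k-j)$ gives
\[
\mu_k\Delta_j\le(kn2^{-j})^{k-j}\le(k/\sqrt n)^{k-j}.
\]
This proves the first claim. If $\mu_k\le n^{1-\varepsilon}$, then $k\ge(2-o(1))\log n$ by~\eqref{eq:mu}. The middle expression is then at most $n^{-1+o(1)}$ for $j=k-1$, and the last one is at most $n^{-1+o(1)}$ for $j\le k-2$. Hence $\mu_k^2\Delta\le\mu_k^2n^{-2+o(1)}+\mu_kn^{-1+o(1)}=o(1)$.
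\end{proof}

\subsection{Sampling a sparse family}\label{app:sample}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Let $N=hM$, so that $N\le2nq\le\mu_k$. Keep each $k$-clique of $G$ independently with probability $N/\mu_k$, and put it in a uniformly random group. A given $k$-set becomes a kept clique in a given group with probability $M/\binom nk$. These events are mutually independent for $k$-sets that pairwise share at most one vertex. Finally, discard every kept clique that shares an edge with another kept clique. By Lemma~\ref{lem:overlap}, the expected number discarded is at most $N^2\Delta\le n^{1/2+o(1)}$.

\smallskip\noindent\emph{Degrees.}
Before discarding, $\deg v$ has mean $Nk/n=D+o(1)$ and variance at most $Nk/n+(k/n)N^2\Delta\le2D$. Similarly, $|g|$ has mean $M$ and variance at most $M+N^2\Delta/h^2\le2M$. The two sums in the lemma thus have expectations $O(n\sqrt q)$ and $O(hq)$. Discarding changes these expectations by at most $n^{1/2+o(1)}$. Markov's inequality gives both bounds w.h.p.

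\smallskip\noindent\emph{Sparsity.}
Fix a set of $a\ge1$ vertices and a set of $b\ge1$ groups, and let $u=a+b$. A set of $m$ links among these nodes is described by some number $r$ of pairwise edge-disjoint kept cliques. Each lies in one of the $b$ groups and contains a specified nonempty subset $T_i$ of the $a$ vertices, with $\sum_i|T_i|=m$. At most a fraction $(k/n)^{|T|}$ of all $k$-sets contain a given set $T$. So the expected number of such sets of links is at most
\[
\sum_{r\ge1}\frac1{r!}\sum_{T_1,\dots,T_r}\ \prod_{i=1}^rbM\Bigl(\frac kn\Bigr)^{|T_i|}
=[\zeta^m]\exp\Bigl(bM\bigl((1+\zeta k/n)^a-1\bigr)\Bigr).
\]
The series has nonnegative coefficients. At $\zeta=n/(kaM)$ its value is at most $\exp(bM(e^{1/M}-1))\le e^{2b}$, so the coefficient is at most $e^{2u}(kuM/n)^m$.

There are at most $\binom{2n}u\le(2en/u)^u$ sets of $u$ nodes. For $u<23m/24$ and $m\le s$, the expected number of violations with these parameters is therefore at most
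\[
(2e^3)^u(kM)^m\Bigl(\frac un\Bigr)^{m-u}\le\Bigl(82\,kq^2\,(m/n)^{1/24}\Bigr)^m\le2^{-m}(m/s)^{1/24}.
\]
Summing over $u\le m\le s$ gives $O(s^{-1/24})=o(1)$. The construction succeeds w.h.p.\ over $G$ and the sampling together, so the required family exists w.h.p.\ over $G$.
\end{proof}

\subsection{The transition}\label{app:transition}

We first recall why SoS is exact at twice the clique number. For a set $C$, write $x_C=\prod_{v\in C}x_v$.

\begin{lemma}[standard]\label{lem:true}
Let $H$ be a graph and let $d\ge2\omega(H)$. Every degree-$d$ pseudoexpectation for the non-edge constraints $x_ux_v=0$ of $H$ is the expectation under a distribution on indicator vectors of cliques of $H$.
\end{lemma}

\begin{proof}
If a multilinear polynomial vanishes at all cliques, then its coefficient on $x_C$ is zero for each clique $C$, by induction on $|C|$. If it also has degree at most $d$, its pseudoexpectation is therefore zero. For a clique $C$, let $I_C=\sum_{C'}(-1)^{|C'\setminus C|}x_{C'}$, summed over cliques $C'\supseteq C$. This polynomial has degree at most $\omega(H)$, equals $1$ at $C$, and vanishes at the other cliques. Hence $\wtE[I_C]=\wtE[I_C^2]\ge0$, and $\wtE[p]=\sum_Cp(\mathbf 1_C)\wtE[I_C]$ for every $p$ of degree at most $d$.
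\end{proof}

For a nonempty clique $K$ of $G$, put $x_{K,j}=\prod_{v\in K}x_{v,j}$ and $Y_K=\sum_jx_{K,j}$. Every monomial of $Y_K^2-Y_K$ is divisible by a disjointness constraint.

\begin{proof}[Proof of Theorem~\ref{thm:transition}]
(1) Let $R=\lceil2/\varepsilon\rceil+1$ and $d=\lceil4R\log n\rceil$, and assume $\omega(G)\le2\log n$. Let $\wtE$ be a degree-$d$ pseudoexpectation for $\Pack(G,k,t)$, with $t\ge1$. By Lemma~\ref{lem:true}, its restriction to one label $j$ is a distribution on cliques. Since $\wtE[(\sum_vx_{v,j}-k)^2]=0$, this distribution is supported on $k$-cliques. This is impossible if $k>2\log n$, so assume $k\le2\log n$. We obtain $t=\sum_K\wtE[Y_K]$, where $K$ ranges over the $k$-cliques.

By Lemma~\ref{lem:overlap}, w.h.p.\ no two $k$-cliques share an edge. The expected number of sequences of $R$ pairwise edge-disjoint $k$-cliques, in which each clique after the first meets an earlier one, is at most $\mu_k(Rk^2\mu_k/n)^{R-1}=o(1)$. So w.h.p.\ every component of the intersection graph of the $k$-cliques has fewer than $R$ members.

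If $K\ne K'$ intersect, then $K\cup K'$ is not a clique, since otherwise two $k$-cliques would share an edge. Hence every monomial of $Y_KY_{K'}$ is divisible by a constraint in~\eqref{eq:basic}. On the variables $Y_K$ of one component, $\wtE$ thus induces a Boolean pseudoexpectation of degree $2R$ with $Y_KY_{K'}=0$ for intersecting cliques. By Lemma~\ref{lem:true}, this is a distribution on families of disjoint cliques. Summing over the components gives $t\le\nu_k(G)$.

\smallskip
(2) Here $k=(2+o(1))\log n$, by~\eqref{eq:mu} and unimodality. The expected number of families of $t$ disjoint $k$-cliques is
\begin{equation}\label{eq:packings}
\frac1{t!}\prod_{i=0}^{t-1}\binom{n-ik}k2^{-\binom k2}\le\Bigl(\frac{e\mu_k}t\Bigr)^t\prod_{i=0}^{t-1}\Bigl(1-\frac{ik}n\Bigr)^k .
\end{equation}
Write $\mu_k=n^{1+\xi}$, and take $t=\lfloor\theta n/k\rfloor$ for a constant $\theta\in(0,1)$. The right side equals
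\[
n^{t\,(\xi-2\varphi(\theta)\log e+o(1))},\qquad\text{where}\quad
\varphi(\theta)=\frac1\theta\int_0^\theta\ln\frac1{1-y}\,dy\ \ge\ \frac\theta2+\frac{\theta^2}6 .
\]
We have $\xi\le2\log e-\varepsilon$, and $\varphi(\theta)\to1$ as $\theta\to1$. So the expectation tends to zero for some $\theta<1$. For $k=k_*$ we have $\xi\le1+o(1)$, while $2\varphi(0.6)\log e\ge0.72\log e>1$.

\smallskip
(3) For each large $k$, take the least $n\ge k$ with $\mu_k(n)\ge n\log^Bn$. Then $n>2k$, so $\mu_k(n)/\mu_k(n-1)=n/(n-k)\le2$, and hence $\mu_k\le2n\log^Bn$. By~\eqref{eq:mu} and unimodality, $k=k_*$. The right side of~\eqref{eq:packings} is at most $\bigl((e\mu_k/t)\,e^{-k^2(t-1)/(2n)}\bigr)^t$. This tends to zero for $t=\lceil Cn\log\log n/\log^2n\rceil$, if $C$ is large enough in terms of $B$.
\end{proof}

\section{Technical lemmas for Section~\ref{sec:color}}\label{app:color}

\begin{proof}[Proof of Lemma~\ref{lem:first}]
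Note that $m=(1-o(1))n$. If $\OPT(G,t)\ge m$, then by deleting vertices and splitting cliques we find $t$ disjoint nonempty cliques of total size exactly $m$. There are at most $\binom nmt^m/t!$ unordered families of sets of this kind. By convexity, each family requires at least $\frac m2(\frac mt-1)$ edges to be present. We have $\log\binom nm=o(n)$, $\log t=\gamma/2+o(1)$ and $\log t!=(1/2+o(1))m$. The logarithm of the expected number of families is therefore at most
\[
m\Bigl(\frac\gamma2-\frac12-\frac{\gamma+\delta-1}2+o(1)\Bigr)=-\Bigl(\frac\delta2-o(1)\Bigr)m\ \longrightarrow\ -\infty .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lp}]
Every clique $C$ satisfies $|C|\le k+\binom{|C|}{k+1}$. Applying Lemma~\ref{lem:true} to the variables of label $j$ gives
\[
\wtE\Bigl[\sum_vx_{v,j}\Bigr]\le k+\sum_K\wtE[x_{K,j}],
\]
where $K$ ranges over the $(k+1)$-cliques of $G$. Summing over $j$ bounds the objective by $kt+\sum_K\wtE[Y_K]$. Finally, $1-\wtE[Y_K]=\wtE[(1-Y_K)^2]\ge0$ for each $K$, since $2|K|\le2\omega(G)\le d$.
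\end{proof}

\end{document}
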